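# Sharp Limits of the Hazard Rate Ordering of Order Statistics from Independent Multiple-Outlier Modified Proportional Hazard Rate Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two samples of independent modified proportional hazard rate observations with a common baseline and tilt. Each has $q$ observations with parameter $\lambda$ and $p$ outliers, whose parameter is $\lambda_1$ in the first sample and $\lambda_2>\lambda_1$ in the second. The second-order statistics are known to be hazard rate ordered when $\lambda_2\le\lambda$. We determine how far this restriction can be relaxed. First, it can be dropped if and only if $q\le(p-1)e^{4p-2}$, which for two outliers means $q\le403$. For larger $q$ it cannot even be weakened to $\lambda_2\le(1+\varepsilon)\lambda$. Second, the order holds for every $q$ if and only if $p\lambda_1\le(p-1)\lambda_2+\lambda$. Then, for each fixed $k\ge2$, we show that the $k$th order statistic has a similar threshold for $q$, asymptotic to $pe^{(4p-k)/(k-1)}$ as $p\to\infty$. Finally, for tilt one and $p\ge2k-2$, the threshold for the likelihood ratio order differs from it by at most one.

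**Keywords:** Second-order statistic; Multiple-outlier model; Modified proportional hazard rate model; Hazard rate order; Likelihood ratio order.

**MSC 2010:** Primary 90B25; Secondary 60E15, 60K10.

## 1. Introduction

Write $X_{k:n}$ for the $k$th smallest of the lifetimes $X_1,\dots,X_n$. It is the failure time of an $(n-k+1)$-out-of-$n$ system, and $X_{2:n}$ is that of a fail-safe system. Replacing independent components by better ones always raises the survival function of such a system. It need not lower the hazard rate, even for two components in parallel (Boland et al., 1994). Hazard rate comparisons of order statistics therefore carry side conditions. A classical one is that every observation of one sample dominates every observation of the other in the hazard rate order; see Shaked and Shanthikumar (2007, Section 1.B).

Necessary and sufficient conditions are known when one sample is homogeneous. For exponential fail-safe systems, Păltănea (2008) found them for the hazard rate order and Zhao et al. (2009) for the likelihood ratio order. Yu (2016) treated the hazard rate order for general $k$. For two heterogeneous samples, much of the work concerns multiple-outlier models. Zhao and Balakrishnan (2012) compared their largest order statistics, and Cai et al. (2017) compared their second-order statistics under proportional hazard rates (PHR). Sufficient conditions for ordering second-order statistics in other models appear in Das and Kayal (2021) and Lv (2024).

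The modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018) adds the tilt parameter of Marshall and Olkin (1997) to the PHR model. We write $X\sim MPHR(\alpha,\lambda;\overline F)$, with $\alpha,\lambda>0$, if $X$ has survival function
$$
\frac{\alpha\overline F^{\lambda}(x)}{1-(1-\alpha)\overline F^{\lambda}(x)} .
$$
The tilt $\alpha=1$ gives the PHR model. Take two samples of $n=p+q$ independent MPHR observations with a common tilt. In both, $q$ observations have parameter $\lambda$. The other $p$ have parameter $\lambda_1$ in the $X$-sample and $\lambda_2$ in the $Y$-sample. Extending Theorem 3.1 of Cai et al. (2017), Niu (2022, Theorem 4) proved that
$$
\lambda_1\le\lambda_2\le\lambda\quad\Longrightarrow\quad X_{2:n}\ge_{\rm hr}Y_{2:n}. \tag{1}
$$

Implication (1) covers only the improvement of components that are already the best in the system. We know of no earlier result deciding when the restriction $\lambda_2\le\lambda$ is needed. This paper gives the following answers, all for independent observations.

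- Whatever the common tilt, the restriction is superfluous exactly when $q\le(p-1)e^{4p-2}$. Theorem 1 also gives the exact condition when the $q$ other observations have arbitrary parameters and tilts.
- For $\lambda_1<\lambda_2$, the weakest replacement that works for every $q$ is $p\lambda_1\le(p-1)\lambda_2+\lambda$ (Theorem 2).
- For each $k\ge2$ there is a finite threshold for $q$, given by an inequality for the noncentral hypergeometric distribution (Theorem 3). For fixed $k$ and $p\to\infty$ it is asymptotic to $pe^{(4p-k)/(k-1)}$, even if the $q$ observations may have different parameters (Theorem 4).
- In the multiple-outlier PHR model with $p\ge2k-2$, the likelihood ratio order holds for all $\lambda_1\le\lambda_2$ whenever $q$ is below the integer threshold (Theorem 5).

Section 2 collects definitions and lemmas. Section 3 treats second-order statistics and Section 4 treats $k$th order statistics. Section 5 concerns the likelihood ratio order, and Section 6 lists what remains open.

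## 2. Preliminaries

"Increasing" and "decreasing" are meant in the weak sense.

**Definition 1.** Let $X$ and $Y$ have densities $f_X,f_Y$ and hazard rates $r_X,r_Y$ on a common support. Then

(i) $X\ge_{\rm hr}Y$ if $r_X\le r_Y$;

(ii) $X\ge_{\rm lr}Y$ if $f_X/f_Y$ is increasing.

The second order implies the first, and both are invariant under a common strictly increasing transformation. We assume that the baseline $F$ has a positive density on an interval, which is its support. The change of variable $t=-\ln\overline F(x)$ then lets us take $\overline F(t)=e^{-t}$, $t>0$, in all proofs.

**Definition 2.** Let $p,q\ge1$ and $n=p+q$. In the *general model*, each of the samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ consists of independent observations, with
$$
X_i\sim MPHR(\alpha,\lambda_1;\overline F),\quad Y_i\sim MPHR(\alpha,\lambda_2;\overline F)\qquad(1\le i\le p),
$$
$$
X_{p+j},\,Y_{p+j}\sim MPHR(\beta_j,\nu_j;\overline F)\qquad(1\le j\le q).
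$$
The first $p$ observations are the *outliers*. The *multiple-outlier model* is the case $\beta_j=\alpha$, $\nu_j=\lambda$ for all $j$.

Throughout, $2\le k\le n$ and
$$
m=k-1,\qquad d=p-m,\qquad W=\sum_{j=1}^q\frac{\alpha}{\beta_j}.
$$
Thus $W=q$ when all tilts are equal. For $x>0$ put
$$
w(x)=\ln(e^x-1),\qquad \varphi(x)=\frac{x}{e^x-1},\qquad \eta(x)=xw'(x)=x+\varphi(x),\qquad \tau(x)=\frac{x\eta'(x)}{\eta(x)}=1-\varphi(x).
$$

**Lemma 1.** *For all $x,y,v>0$:*

*(i) $\eta$ is increasing and convex, $1\le\eta(x)\le1+x$, and $\eta'(x)\le1$;*

*(ii) $\eta(x)-\eta(y)\le\tau(x)\,[w(x)-w(y)]$;*

*(iii) $v\varphi(y+v)\le\varphi(y)$.*

**Proof.** The function $1/\varphi(x)=\int_0^1e^{sx}ds$ increases from $1$. This gives all of (i) except convexity, and shows that $\tau$ is positive and increasing. Convexity follows from $\eta(2s)=s+s\coth s$ and $(s\coth s)''=2(s\coth s-1)/\sinh^2s\ge0$.

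Since $\eta'=\tau w'$, we have $\eta(x)-\eta(y)=\int_y^x\tau(s)w'(s)\,ds$. The monotonicity of $\tau$ gives (ii) for either order of $x$ and $y$.

Chebyshev's integral inequality, applied to $e^{sy}$ and $e^{sv}$, gives $\varphi(y+v)\le\varphi(y)\varphi(v)$. Also $v\varphi(v)\le1$, because $e^v-1\ge v+v^2/2+v^3/6\ge v^2$. This proves (iii). ∎

Let $\sigma_l$ be the $l$th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_l=0$ out of range. By Newton's inequalities, $(l+1)\sigma_{l+1}/\sigma_l$ is decreasing in $l$ at any positive vector. In particular $\sigma_l^2\ge\sigma_{l-1}\sigma_{l+1}$. The next lemma records two standard consequences.

**Lemma 2.** *Let $R_1,\dots,R_n>0$.*

*(i) For $1\le l\le n$, the ratio $\sigma_l(R)/\sigma_{l-1}(R)$ is increasing in each $R_i$.*

*(ii) If an $m$-subset $A$ of $\{1,\dots,n\}$ is drawn with probability proportional to $\prod_{i\in A}R_i$, then the indicators of $i\in A$ and $j\in A$ have nonpositive covariance for $i\ne j$.*

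**Proof.** The derivative in (i) has the sign of $\sigma_{l-1}^2-\sigma_l\sigma_{l-2}$, evaluated with $R_i$ deleted. The covariance in (ii) has the sign of $\sigma_m\sigma_{m-2}-\sigma_{m-1}^2$, evaluated with $R_i$ and $R_j$ deleted. ∎

The following random set governs all our comparisons. For $\boldsymbol z\in\mathbb R^q$, give weight $1$ to each outlier and weight $u_j=(\alpha/\beta_j)e^{-z_j}$ to the index $p+j$. Draw $A$ as in Lemma 2(ii), let $I_j$ indicate that $p+j\in A$, and put $L=\sum_jI_j$. Then
$$
\mathbb P(L=l)\propto\binom p{m-l}\sigma_l(u_1,\dots,u_q). \tag{2}
$$
Define
$$
\mu=\mathbb EL,\qquad V=\operatorname{Var}L,\qquad c_j=\operatorname{Cov}(L,I_j),\qquad \Psi(\boldsymbol z)=d+\mu-\sum_{j=1}^qc_jz_j .
$$
There are $m-L$ outliers inside $A$ and $d+L$ outside it, so $d+\mu>0$. Apply Lemma 2(ii) first to $m-L$ and then to $\sum_jI_j$. This yields
$$
0\le c_j\le\mathbb P(I_j=1),\qquad \sum_jc_j=V. \tag{3}
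$$

**Lemma 3.** *In the general model, let $r_\theta(t)$ be the hazard rate of the $k$th order statistic when the outliers have parameter $\theta$. Put $x=\theta t$ and $y_j=\nu_jt$.*

*(i) If $\Psi(\boldsymbol z)\ge0$ at $z_j=w(x)-w(y_j)$, then $\partial_\theta r_\theta(t)\ge0$. This is the case whenever $\theta\le\min_j\nu_j$.*

*(ii) If $\Psi(\boldsymbol z)<0$ for some $\boldsymbol z$, then $\partial_\theta r_\theta(t)<0$ whenever $y_j=x-z_j$ for all $j$ and $x$ is large enough.*

**Proof.** The odds of failure by time $t$ are $R_i=(e^x-1)/\alpha$ for $i\le p$, and $R_{p+j}=(e^{y_j}-1)/\beta_j$. Let $N$ be the number of failures by time $t$, and put
$$
S=\mathbb P(N\le m),\qquad K=\mathbb P(N=m\mid N\le m)=\frac{\sigma_m(R)}{\sum_{l\le m}\sigma_l(R)},\qquad g(x)=\frac{xe^x}{e^x-1+\alpha}.
$$
Given $N=m$, the set of failed observations is distributed as $A$ with $z_j=w(x)-w(y_j)$.

For an outlier, $\theta\partial_\theta\mathbb P(X_i>t)=-g(x)\mathbb P(X_i>t)$. The derivative of $S$ with respect to $\mathbb P(X_i>t)$ is the probability that exactly $m$ of the other observations have failed. Hence
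$$
\Gamma:=-\theta\partial_\theta\ln S=\frac{g(x)}S\sum_{i\le p}\mathbb P(X_i>t,\,N=m)=g(x)\,K\,(d+\mu)>0 .
$$
Since $\theta\partial_\theta r_\theta=\partial_t\Gamma$, we need the sign of $t\partial_t\ln\Gamma$. We have
$$
t\partial_t\ln\prod_{i\in A}R_i=m\eta(x)-\sum_jI_j[\eta(x)-\eta(y_j)],
$$
and $t\partial_t\mu$ is the covariance of this quantity with $L$. Also $xg'(x)/g(x)=1+x-g(x)$. Therefore
$$
t\partial_t\ln\Gamma=1+x-g(x)+t\partial_t\ln K-\frac{\sum_jc_j[\eta(x)-\eta(y_j)]}{d+\mu}. \tag{4}
$$

(i) Since $g\le\eta$, we have $1+x-g(x)\ge\tau(x)$. By Lemma 2(i), $K$ is increasing in $t$. Lemma 1(ii) and (3) now show that (4) is at least $\tau(x)\Psi(\boldsymbol z)/(d+\mu)$. If $\theta\le\min_j\nu_j$, then all $z_j\le0$ and so $\Psi(\boldsymbol z)>0$.

(ii) Let $x\to\infty$ with $y_j=x-z_j$. Both $w(x)-w(y_j)$ and $\eta(x)-\eta(y_j)$ tend to $z_j$, and $x-g(x)\to0$. For $l<m$, the ratio $\sigma_l(R)/\sigma_m(R)$ is $O(e^{-x})$, and $t\partial_t$ of its logarithm is $O(x)$. Thus $t\partial_t\ln K\to0$, and (4) tends to $\Psi(\boldsymbol z)/(d+\mu)<0$. ∎

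We also need an exact form of the familiar variance bound for laws that are log-concave relative to the binomial.

**Lemma 4.** *Let $P$ be a law with support $\{0,\dots,l_0\}$, where $1\le l_0\le m$, and with mean $\mu$ and variance $V$. Suppose that*
$$
a_l=\frac{(l+1)P(l+1)}{(m-l)P(l)},\qquad 0\le l\le\min(l_0,m-1),
$$
*is decreasing. Let a circle denote moments under $P^\circ(l)=(m-l)P(l)/(m-\mu)$. Then*
$$
\frac{mV}{\mu(m-\mu)}=1+\frac{\operatorname{Cov}^\circ(L,a_L)}{\mathbb E^\circ a_L}\le1 . \tag{5}
$$
*For fixed $m$, any sequence of such laws with $V\to m/4$ converges to ${\rm Bin}(m,1/2)$.*

**Proof.** The law $P^*(l)=(l+1)P(l+1)/\mu$ equals $a_lP^\circ(l)/\mathbb E^\circ a_L$. The means of $P^*$ and $P^\circ$ are $\mu+V/\mu-1$ and $\mu-V/(m-\mu)$. Subtracting them gives the identity. Since $a_l$ is decreasing, $P^*$ is stochastically smaller than $P^\circ$, which gives the inequality.

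If $V\to m/4$, then (5) forces $\mu\to m/2$, and the difference of the two means tends to $0$. As the laws are stochastically ordered, $P^*-P^\circ\to0$. Every limit of $P$ therefore satisfies $(l+1)P(l+1)=(m-l)P(l)$. ∎

## 3. Hazard rate order of second-order statistics from independent multiple-outlier observations

The first theorem decides when improving the outliers of a fail-safe system can never raise its hazard rate.

**Theorem 1.** *In the general model, fix the tilts $\alpha,\beta_1,\dots,\beta_q$. Then $X_{2:n}\ge_{\rm hr}Y_{2:n}$ for all $\lambda_1\le\lambda_2$ and all $\nu_1,\dots,\nu_q$ if and only if*
$$
\sum_{j=1}^q\frac\alpha{\beta_j}\le(p-1)e^{4p-2}. \tag{6}
$$
*If (6) fails, then for all $\lambda,\varepsilon>0$ the order fails for $\nu_1=\dots=\nu_q=\lambda$ and some $\lambda<\lambda_1<\lambda_2<(1+\varepsilon)\lambda$.*

**Proof.** Here $m=1$ and $d=p-1$. Put $v=\sum_ju_j/p$. Then
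$$
\mu=\frac v{1+v},\qquad V=\frac v{(1+v)^2},\qquad c_j=V\frac{u_j}{pv}.
$$
By Jensen's inequality,
$$
\frac1V\sum_jc_jz_j\le\ln\sum_j\frac{u_je^{z_j}}{pv}=\ln\frac W{pv},
$$
with equality when the $z_j$ are all equal. Consequently
$$
\frac{\Psi(\boldsymbol z)}V\ge h(v)-\ln\frac Wp,\qquad h(v)=2p-1+\frac{p-1}v+pv+\ln v . \tag{7}
$$
Constant vectors $\boldsymbol z$ give equality in (7) and produce every $v>0$. Now
$$
h'(v)=\frac{(pv-p+1)(v+1)}{v^2}.
$$
For $p\ge2$, the minimum of $h$ is attained at $v=(p-1)/p$ and equals $4p-2+\ln\frac{p-1}p$. For $p=1$, $\inf h=-\infty$. Hence $\Psi\ge0$ on $\mathbb R^q$ if (6) holds, and Lemma 3(i) gives the order.

If (6) fails, then $\Psi(z,\dots,z)<0$ for some $z$, which must be positive. Take $\nu_j=\lambda$ and $\theta=\lambda+z/t$. For large $t$ we have $\theta<(1+\varepsilon)\lambda$ and, by Lemma 3(ii), $\partial_\theta r_\theta(t)<0$. Choose $\lambda_1=\theta$ and $\lambda_2$ slightly larger. ∎

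**Remark 1.** With equal tilts, (6) reads $q\le(p-1)e^{4p-2}$. The restriction $\lambda_2\le\lambda$ in (1) can therefore be deleted exactly up to the following values of $q$.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| largest $q$ | 0 | 403 | 44,052 | 3,607,812 |

For larger $q$, it cannot be replaced by $\lambda_2\le c\lambda$ with any $c>1$. With unequal tilts the threshold already appears for $n=3$: if $p=2$ and $q=1$, condition (6) is $\alpha/\beta_1\le e^6$.

We now fix the three parameters and ask for the order at every sample size.

**Theorem 2.** *In the multiple-outlier model, fix $p\ge1$, $\alpha,\lambda>0$ and $0<\lambda_1<\lambda_2$. Then $X_{2:n}\ge_{\rm hr}Y_{2:n}$ for every $q\ge1$ if and only if*
$$
p\lambda_1\le(p-1)\lambda_2+\lambda . \tag{8}
$$

**Proof.** Put $\lambda_0=\lambda$. For $i=0,1,2$ let
$$
R_i=\frac{e^{\lambda_it}-1}\alpha,\qquad G_i=\frac{R_i}{1+R_i},\qquad\eta_i=\eta(\lambda_it),\qquad g_i=G_i\eta_i .
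$$
An observation with parameter $\lambda_i$ has hazard rate $g_i/t$. A working system can fail only from a state with exactly one failure. So, for $i=1,2$, we have $t\,r_{\lambda_i}(t)=K_iH_i$, where
$$
\frac1{K_i}=1+\frac1{pR_i+qR_0},\qquad\mu_i=\frac{qR_0}{pR_i+qR_0},\qquad H_i=(p-1+\mu_i)g_i+(q-\mu_i)g_0 .
$$

*Sufficiency.* By Lemma 3(i), $r_\theta(t)$ is increasing in $\theta\in(0,\lambda]$. This settles the case $\lambda_2\le\lambda$. If $\lambda_1<\lambda<\lambda_2$, it allows us to replace $\lambda_1$ by $\lambda$, and (8) remains true. We may thus assume $\lambda\le\lambda_1$.

Condition (8) says that $p(\lambda_1-\lambda)\le(p-1)(\lambda_2-\lambda)$. As $\eta$ is increasing and convex,
$$
(p-1+\mu_1)(\eta_1-\eta_0)\le p(\eta_1-\eta_0)\le(p-1)(\eta_2-\eta_0)\le(p-1+\mu_2)(\eta_2-\eta_0).
$$
Multiplying by $G_1$ and using $G_1\le G_2$, we obtain
$$
H_1-H_2\le(\mu_1-\mu_2)(G_1-G_0)\eta_0=\Big(\frac1{K_1}-\frac1{K_2}\Big)qR_0(G_1-G_0)\eta_0 .
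$$
Here $K_1\le K_2$ and $R_0(G_1-G_0)\le R_0G_1(1-G_0)=G_0G_1$. Moreover $G_1\le G_2\le K_2$, and $qg_0\le H_2$ because $g_2\ge g_0$. Hence
$$
H_1-H_2\le\Big(\frac1{K_1}-\frac1{K_2}\Big)K_2H_2,
$$
which is $K_1H_1\le K_2H_2$.

*Necessity.* If (8) fails, then $\lambda<\lambda_1$. Choose $\lambda_*\in(\lambda_1,\lambda_2)$, set $q=\lceil e^{(\lambda_*-\lambda)t}\rceil$, and let $t\to\infty$. Then $\mu_1\to1$, $\mu_2\to0$ and $g_i/t\to\lambda_i$. Since $H_i/t=O(q)$ and $1-K_i\le1/(qR_0)$, we have $r_{\lambda_i}(t)=H_i/t+o(1)$. Writing $H_i=(n-1)g_0+(p-1+\mu_i)(g_i-g_0)$, we get
$$
r_{\lambda_1}(t)-r_{\lambda_2}(t)\to p(\lambda_1-\lambda)-(p-1)(\lambda_2-\lambda)>0 .
$$
So the order fails for some $q$. ∎

**Remark 2.** Condition (8) contains (1) and the classical case $\lambda_1\le\lambda\le\lambda_2$. For $p\ge2$ it also admits outliers that are the worst components of both systems.

The next example illustrates both theorems.

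**Example 1.** Let $\overline F(t)=e^{-t}$, $\alpha=\lambda=1$, $p=2$, $\lambda_1=1.065$ and $\lambda_2=1.075$. Then
$$
r_\theta(t)=2\theta+q-\frac{2\theta e^{\theta t}+qe^t}{2e^{\theta t}+qe^t-q-1}.
$$
By Theorem 1, $X_{2:n}\ge_{\rm hr}Y_{2:n}$ for all $q\le403$. For $q=1000$, however,
$$
r_{\lambda_1}(100)\approx1001.0929>1001.0912\approx r_{\lambda_2}(100).
$$
By Theorem 2, the smallest $\lambda_2>\lambda_1$ that gives the order for every $q$ is $1.13$.

## 4. Hazard rate order of $k$th order statistics from independent multiple-outlier observations

In the multiple-outlier model only constant vectors $\boldsymbol z=(z,\dots,z)$ occur. The law (2) is then Fisher's noncentral hypergeometric distribution
$$
P_{q,z}(l)\propto\binom p{m-l}\binom ql e^{-zl}.
$$
Denote its mean and variance by $\mu_q(z)$ and $V_q(z)$, so that $\mu_q'=-V_q$. Nonnegativity of $\Psi$ on constant vectors becomes
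$$
zV_q(z)\le d+\mu_q(z)\qquad\text{for all }z>0. \tag{9}
$$

The following lemma compares $q$ with $q+1$. Its proof uses the crossing argument for relatively log-concave laws (Whitt, 1985). The parameter $\delta$ will be needed in Section 5.

**Lemma 5.** *Let $p\ge k$ and $\delta\ge0$, and let $\widetilde P(l)\propto(1+\delta l)P_{q,z}(l)$ have mean $\widetilde\mu$ and variance $\widetilde V$. There is $z'$ such that*
$$
\mu_{q+1}(z')=\widetilde\mu,\qquad V_{q+1}(z')\ge\widetilde V,\qquad z'\ge z-\ln\frac{(1+\delta)q}{q+1}.
$$

**Proof.** The function $\mu_{q+1}$ decreases continuously from $\min(m,q+1)$ to $0$, so the first equation defines $z'$. On the support of $P_{q+1,z'}$,
$$
\frac{\widetilde P(l)}{P_{q+1,z'}(l)}\propto(1+\delta l)(q+1-l)e^{(z'-z)l}.
$$
The successive quotients of this sequence are decreasing, and the first is $(1+\delta)qe^{z'-z}/(q+1)$. If it were less than $1$, the sequence would be strictly decreasing and the means would differ. This proves the bound on $z'$.

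The sequence is unimodal. So, unless the two laws coincide, the set where $\widetilde P>P_{q+1,z'}$ is an interval $[l_1,l_2]$ of integers. As the means agree,
$$
\widetilde V-V_{q+1}(z')=\sum_l(l-l_1)(l-l_2)\big[\widetilde P(l)-P_{q+1,z'}(l)\big]\le0 .\qquad∎
$$

We can now extend the dichotomy of Theorem 1 to every $k\ge2$.

**Theorem 3.** *For $k\ge2$ and $p\ge1$ there is an integer $Q_k(p)\ge0$, depending only on $k$ and $p$, with the following property. In the multiple-outlier model with $n\ge k$ and any fixed $\alpha,\lambda>0$, these statements are equivalent:*

*(a) $X_{k:n}\ge_{\rm hr}Y_{k:n}$ for all $\lambda_1\le\lambda_2$;*

*(b) for some $\varepsilon>0$, this order holds for all $\lambda<\lambda_1<\lambda_2<(1+\varepsilon)\lambda$;*

*(c) inequality (9) holds;*

*(d) $q\le Q_k(p)$.*

*One can take $Q_k(p)=0$ for $p<k$. If $\lambda_1\le\lambda_2\le\lambda$, the order holds whatever the value of $q$.*

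**Proof.** Lemma 3(i) gives the last assertion and (c)⇒(a). The implication (a)⇒(b) is trivial. If (9) fails at $z$, then Lemma 3(ii), with $\theta=\lambda+z/t$ and $t$ large, shows that (b) fails. Thus (a), (b) and (c) are equivalent.

Suppose $p<k$. The smallest value of $L$ is $-d$, so $0<d+\mu_q(z)=O(e^{-z})$ as $z\to\infty$. The function $z(d+\mu_q(z))$ is then positive for $z>0$ and tends to $0$. Its derivative $d+\mu_q(z)-zV_q(z)$ must be negative somewhere, so (9) fails for every $q$.

Suppose $p\ge k$. Lemma 5 with $\delta=0$ gives $z'>z$, so (9) for $q+1$ implies (9) for $q$. Finally, take $z=\ln q$ and let $q\to\infty$. The law $P_{q,z}$ converges to the nondegenerate law proportional to $\binom p{m-l}/l!$. Hence $zV_q(z)\to\infty$, while $d+\mu_q(z)\le p$. So (9) holds exactly on a finite, possibly empty, initial segment of values of $q$. ∎

**Remark 3.** Theorem 1 says that $Q_2(p)=\lfloor(p-1)e^{4p-2}\rfloor$. A symmetry gives a second explicit case. For $d\ge1$,
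$$
P_{q,z}(l)\propto\frac{e^{-zl}}{l!\,(d+l)!\,(m-l)!\,(q-l)!},
$$
so (9) is unchanged when $m$ and $q$ are exchanged with $d$ fixed. For $q=1$ we have $d=n-k$, and Theorem 1 shows that (a) holds if and only if
$$
k-1\le(n-k)e^{4(n-k)+2}.
$$
For the second-largest order statistic with $q=1$, this means $n\le405$.

The next theorem gives the size of the threshold. It also shows that letting the other $q$ observations be heterogeneous does not change the threshold asymptotically.

**Theorem 4.** *Let $p\ge k\ge2$, and consider the general model.*

*(i) We have $X_{k:n}\ge_{\rm hr}Y_{k:n}$ for all $\lambda_1\le\lambda_2$ and all $\nu_1,\dots,\nu_q$, provided that*
$$
W\le\frac{(p-k+1)(p-k+2)}p\exp\Big(\frac{4p}{k-1}-3\Big).
$$

*(ii) Fix $k$ and $\varepsilon\in(0,1)$, and put $T_p=pe^{(4p-k)/(k-1)}$. For all $p\ge p_0(k,\varepsilon)$, the conclusion of (i) holds whenever $W\le(1-\varepsilon)T_p$, while $Q_k(p)<(1+\varepsilon)T_p$. In particular,*
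$$
Q_k(p)\sim p\,e^{(4p-k)/(k-1)}\qquad(p\to\infty).
$$

**Proof.** By Lemma 3(i), the order follows once $\Psi\ge0$ on $\mathbb R^q$. For the law (2), the numbers in Lemma 4 are
$$
a_l=\frac1{d+l+1}\cdot\frac{(l+1)\sigma_{l+1}(u)}{\sigma_l(u)} . \tag{10}
$$
By Newton's inequalities, $(d+l+1)a_l$ is decreasing. So Lemma 4 applies and gives $V\le V_0:=\mu(m-\mu)/m$.

Exchanging the index $p+j\in A$ with an outlier outside $A$ gives
$$
\mathbb E[(d+L)I_j]=u_j\,\mathbb E[(m-L)(1-I_j)].
$$
Since $L\ge1$ when $I_j=1$, (3) yields $c_j\le u_j(m-\mu)/(d+1)$. For any real $\gamma$ we have $z_j\le\gamma-1+e^{z_j-\gamma}$, and hence
$$
\sum_jc_jz_j\le(\gamma-1)V+\frac{W(m-\mu)}{d+1}e^{-\gamma}. \tag{11}
$$

(i) Put $s=\mu/m$ and $D=d/m$, and choose
$$
\gamma=\frac{d+\mu}{V_0}=\frac Ds+\frac{D+1}{1-s}\ge1 .
$$
If $W\le(d+1)se^\gamma$, the right side of (11) is at most $(\gamma-1)V_0+V_0=d+\mu$, as required. Let $b=D/(D+1)=d/p$, so that $(D-b)(D+1)=D^2$. Using $\ln s\ge\ln b+1-b/s$ and then the arithmetic–geometric mean inequality,
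$$
\gamma+\ln s\ge\frac{D-b}s+\frac{D+1}{1-s}+1+\ln b\ge4D+1+\ln b .
$$
So $W\le(d+1)b\,e^{4D+1}$ suffices, and this is the stated bound.

(ii) The case $k=2$ follows from Theorem 1, so let $m\ge2$. Put
$$
\Lambda_d=\frac{4d}m+3-\frac1m,\qquad\text{so that}\qquad T_p=pe^{\Lambda_d}\sim de^{\Lambda_d}.
$$
Suppose that along a sequence with $d\to\infty$ we have $W\le(1-\varepsilon)T_p$ and $\Psi(\boldsymbol z)<0$. Here $q$, the tilts and $\boldsymbol z$ may all vary.

*Step 1: the limit law.* Taking $\gamma=4d/m$ in (11) gives $d<4dV/m+O(1)$. Since $V\le m/4$, it follows that $V\to m/4$. By Lemma 4, the law of $L$ tends to ${\rm Bin}(m,1/2)$. Thus $\mu\to m/2$, $a_l\to1$ and $P^\circ\to{\rm Bin}(m-1,1/2)$.

*Step 2: the variance.* As $(d+l+1)a_l$ is decreasing,
$$
a_l-a_{l+1}\ge\frac{a_l}{d+l+2}=\frac{1+o(1)}d .
$$
Hence $\operatorname{Cov}^\circ(L,a_L)\le-(m-1+o(1))/(4d)$, and (5) gives
$$
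V\le\frac m4\Big(1-\frac{m-1+o(1)}{4d}\Big),\qquad\frac{d+\mu}V\ge\Lambda_d+o(1). \tag{12}
$$

*Step 3: the covariances.* Put $v_j=u_j/d$. From (10) and $a_l\to1$ we get $\sigma_l(v)\to1/l!$ for $l\le m$. In particular,
$$
\sum_jv_j^2=\sigma_1(v)^2-2\sigma_2(v)\to0 .
$$
Let $v^{(j)}$ be $v$ with $v_j$ deleted. Then $0\le\sigma_{l-1}(v)-\sigma_{l-1}(v^{(j)})\le v_j\sigma_{l-2}(v)$. So, uniformly in $j$,
$$
\mathbb P(I_j=1\mid L=l)=\frac{v_j\sigma_{l-1}(v^{(j)})}{\sigma_l(v)}=v_j(l+o(1)),\qquad c_j=v_j(V+o(1)).
$$
Since $\sum_jv_je^{z_j}=W/d$, the assumption $\Psi(\boldsymbol z)<0$ and Jensen's inequality give
$$
\frac{d+\mu}V<\sum_j\frac{c_j}Vz_j\le\ln\sum_j\frac{c_j}Ve^{z_j}=\ln\frac Wd+o(1)\le\Lambda_d+\ln(1-\varepsilon)+o(1).
$$
This contradicts (12) and proves the first claim.

*Step 4: sharpness.* In the multiple-outlier model, take $q=\lceil(1+\varepsilon)T_p\rceil$ and $z=\ln(q/d)$. Then
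$$
a_l=\frac{d(q-l)}{q(d+l+1)}=1-\frac{l+1}d+O(d^{-2}).
$$
So the law of $L$ is within $O(1/d)$ of ${\rm Bin}(m,1/2)$, and $V_0=m/4+O(d^{-2})$. By (5), both relations in (12) now hold with equality. Since $z=\Lambda_d+\ln(1+\varepsilon)+o(1)$, inequality (9) fails for large $p$. Thus $Q_k(p)\le q-1<(1+\varepsilon)T_p$. ∎

**Example 2.** Take $k=3$, $p=10$ and equal tilts. The bound in Theorem 4(i) is $7.2e^{17}>1.7\times10^8$. So improving ten identical components cannot raise the hazard rate of $X_{3:n}$ unless there are more than $1.7\times10^8$ other components, whatever their parameters. With $p=2$, Theorem 3 shows that one other component is enough for this to happen.

## 5. Likelihood ratio order of order statistics from independent multiple-outlier PHR observations

In the PHR case, and for $p\ge2k-2$, the conclusion can be strengthened at the cost of one observation.

**Theorem 5.** *Consider the multiple-outlier model with $\alpha=1$, $k\ge2$ and $p\ge2k-2$.*

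*(i) If $q\le Q_k(p)-1$, then $X_{k:n}\ge_{\rm lr}Y_{k:n}$ for all $\lambda$ and all $\lambda_1\le\lambda_2$.*

*(ii) If $q\ge Q_k(p)+1$, then for all $\lambda,\varepsilon>0$ this order fails for some $\lambda<\lambda_1<\lambda_2<(1+\varepsilon)\lambda$.*

**Proof.** Part (ii) follows from Theorem 3. For (i), put $x=\theta t$, $y=\lambda t$ and $z=w(x)-w(y)$. When the outliers have parameter $\theta$, the $k$th order statistic has density
$$
f_\theta(t)=e^{-px-qy}\sum_l\binom p{m-l}\binom ql(e^x-1)^{m-l}(e^y-1)^l\,h_l,\qquad h_l=(d+l)\theta+(q-l)\lambda .
$$
It suffices to show that $M:=-\theta\partial_\theta\,t\partial_t\ln f_\theta(t)\ge0$.

Let $\widetilde P$ be the law proportional to the summands, with mean $\widetilde\mu$ and variance $\widetilde V$. Then
$$
t\partial_t\ln f_\theta=-px-qy+(m-\widetilde\mu)\eta(x)+\widetilde\mu\,\eta(y).
$$
Also $\theta\partial_\theta\widetilde\mu=-C$, where
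$$
C=\eta(x)\widetilde V-\operatorname{Cov}_{\widetilde P}(L,\kappa_L),\qquad\kappa_l=\frac{(d+l)\theta}{h_l}.
$$
The increments of $\kappa_l$ lie in $[0,1]$ and $\eta\ge1$, so $0\le C\le\eta(x)\widetilde V$. Using $\eta'\le1$, we obtain
$$
M=px-(m-\widetilde\mu)x\eta'(x)-[\eta(x)-\eta(y)]C\ge x(d+\widetilde\mu)-[\eta(x)-\eta(y)]C .
$$
This is nonnegative if $x\le y$. Suppose therefore that $x>y$ and $M<0$. Then
$$
\zeta\widetilde V>d+\widetilde\mu,\qquad\text{where}\quad\zeta=\frac{\eta(x)}x[\eta(x)-\eta(y)]=\frac{\eta(x)-\eta(y)}{1-e^{-x}} . \tag{13}
$$
By Lemma 1, $0<\zeta\le\eta'(x)z\le z$.

The law $\widetilde P$ has the form in Lemma 5, with
$$
\delta=\frac{\theta-\lambda}{d\theta+q\lambda}\le\min\Big(\frac1d,\frac{x-y}{qy}\Big).
$$
We claim that
$$
\frac{(1+\delta)q}{q+1}\le1+\frac{x-2y}{(q+1)y}\le e^{z-\zeta}. \tag{14}
$$
Given (14), Lemma 5 provides $z'\ge\zeta$. Since (9) holds for $q+1$, we get $\zeta\widetilde V\le z'V_{q+1}(z')\le d+\widetilde\mu$, contrary to (13).

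The first inequality in (14) follows from the bound on $\delta$. The second is clear if $x\le2y$, so let $v=x-2y>0$. For $\widetilde P$, the numbers
$$
a_l=\frac{(q-l)e^{-z}}{d+l+1}\cdot\frac{1+\delta(l+1)}{1+\delta l}
$$
are decreasing, so Lemma 4 gives $\widetilde V\le\min(m/4,\widetilde\mu)$. Since $\delta\le1/d$ and $m\le d$,
$$
\widetilde\mu=\sum_l(m-l)a_l\widetilde P(l)\le ma_0\le qe^{-z}.
$$
Thus (13) implies $\zeta>4$ and $1/q<\zeta e^{-z}$.

By Lemma 1(i), $\zeta\le\eta(x)\le1+x$, so $x>3$. Therefore
$$
\varphi(y)-\varphi(x)\ge\varphi(x/2)-\varphi(x)=\frac{x}{2(e^{x/2}+1)}\ge xe^{-x}.
$$
Put $b=x-y=y+v$. It follows that $\eta(x)-\eta(y)\le b(1-e^{-x})$, that is, $\zeta\le b$. Also $b\le z$, because $w'\ge1$. By Lemma 1(iii),
$$
1+\frac v{(q+1)y}\le1+\frac{vbe^{-b}}y\le1+\frac{1-e^{-b}}{e^y-1}=e^{z-b}\le e^{z-\zeta}.
$$
This proves (14) and the theorem. ∎

**Remark 4.** For $k=2$, Theorem 5 applies to every $p\ge2$. Whenever $q+1\le(p-1)e^{4p-2}$, it improves Theorem 3.1 of Cai et al. (2017) in two ways: the restriction $\lambda_2\le\lambda$ is removed, and the hazard rate order becomes the likelihood ratio order.

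## 6. Concluding remarks

For independent multiple-outlier MPHR samples, the hazard rate comparison (1) has been extended as far as possible in two directions. Its restriction on the parameters can be removed exactly when $q\le(p-1)e^{4p-2}$. If the conclusion is wanted for every $q$, the restriction can be weakened to (8) and no further. The counterexamples beyond these limits are constructed far in the right tail. They need at least $404$ further components when $p\ge2$, so small numerical examples cannot reveal them.

Three questions are left open. For $k\ge3$, we have shown only asymptotically that identical non-outliers are the worst case. Theorem 5 does not decide the value $q=Q_k(p)$, and its positive part does not cover $\alpha\ne1$ or $p<2k-2$. Finally, all the proofs use independence, and we do not know how the thresholds change under an Archimedean copula.
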